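# Expected Sliced Transport Is an $L^p$ Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced optimal transport compares probability measures through their one-dimensional projections. Lifting the one-dimensional optimal plans and averaging over directions produces the expected sliced transport (EST) plan of Liu et al., whose cost defines a metric on finitely supported measures. We derive this theorem from one identity. To each discrete measure $\mu$ we attach a random vector $X_\mu$ with law $\mu$, on a fixed probability space, so that the EST plan between $\mu$ and $\nu$ is the law of $(X_\mu,X_\nu)$. The EST distance is then $\|X_\mu-X_\nu\|_{L^p}$, and all the metric axioms follow at once. The proof uses no approximation, disintegration or gluing of plans. It covers arbitrary weights, countably many atoms, and every distribution of directions for which the theorem is true.

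## 1 Introduction

Optimal transport (OT) assigns to two probability measures both a distance and a coupling that attains it (Santambrogio, 2015). Both are expensive to compute in general, but on the real line they are obtained by sorting. Sliced methods exploit this by projecting the measures onto lines (Rabin et al., 2011). For point clouds of equal size and equal weights, the sorted order also matches the original points, as in the projected Wasserstein distance (Rowland et al., 2019) and min-SWGG (Mahey et al., 2023).

Liu et al. (2024) extended this matching to discrete measures with arbitrary weights and averaged it over directions. Their main result, Theorem 2.10, says that the resulting expected sliced transport (EST) distance $\mathcal D_p$ is a metric on finitely supported measures. Their proof starts from the equal-weight theorem of Rowland et al. and reaches rational weights by duplicating atoms. It then reaches real weights through the stability of optimal plans and four convergence lemmas.

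The shortest later treatment we know is that of Tanguy, Chapel and Delon (2025, Section 7). They define the lift for general measures by disintegration, with $p=2$, and recover the metric property for countably supported measures in their Corollary 3. In outline (given from memory, and not relied on below), they lift a coupling of three projected measures, identify its pairwise marginals, and apply Minkowski's inequality. The two directions of the identity of indiscernibles need arguments of their own. Chapel, Tavenard and Vaiter (2025, Proposition 2) have a related metric statement for one fixed injective slicing map, as quoted by Liu et al. (2025, Proposition 2.4).

This note asks two questions. **Is the EST plan the joint law of two random vectors, each built from one measure alone?** And **for which distributions of directions is $\mathcal D_p$ a metric?** A positive answer to the first makes it unnecessary to check the axioms one by one.

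The device we use is the quantile function, and it has a long history in this area. Scalar quantiles embed the sliced Wasserstein distance in a function space (Kolouri et al., 2016). Vector-valued quantiles define the Hilbert curve projection distance (Li et al., 2022) and the Knothe–Rosenblatt distance (Beiglböck et al., 2023). The sorted lists in the proof of Rowland et al. are the equal-weight case of our construction. What we add is the observation that EST, although defined pair by pair, has this same form.

The note contributes:

1. A one-paragraph proof of the metric theorem, by an isometric embedding into $L^p$ (Theorem 2.4).
2. The exact condition on the distribution of directions (Proposition 2.5). Full support, which the original definition asks for, is neither necessary nor sufficient.
3. A short proof, from the same embedding, that $\mathcal D_p$ and the Wasserstein distance have the same convergent sequences (Proposition 3.1).

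## 2 Expected Sliced Transport as a Joint Law

### 2.1 Preliminaries

Fix $1<p<\infty$ and a Borel probability measure $\sigma$ on $\mathbb S^{d-1}$. We write $\mathcal U$ for the uniform measure on the sphere, $\|\cdot\|$ for the Euclidean norm, $W_p$ for the Wasserstein distance, and $|I|$ for the length of an interval.

A *discrete measure* means a probability measure $\mu=\sum_x\mu(x)\delta_x$ on $\mathbb R^d$ with finitely or countably many atoms and finite $p$-th moment. The letters $x$ and $y$ range over the atoms of $\mu$ and $\nu$, respectively. The slice $\theta_\#\mu$ is the image of $\mu$ under $z\mapsto\theta\cdot z$. We denote by $\Lambda_\theta^{\mu,\nu}$ the optimal plan between $\theta_\#\mu$ and $\theta_\#\nu$ for the cost $|u-v|^p$.

### 2.2 On stacking masses and lifting plans

Stack the mass of $\mu$ along $(0,1]$ in increasing order of projection. The hyperplane through $x$ orthogonal to $\theta$ then occupies the interval

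$$
I_\theta^\mu(x):=\Big(\mu\{z:\theta\cdot z<\theta\cdot x\},\ \ \mu\{z:\theta\cdot z\le\theta\cdot x\}\Big].
$$

Its length is the mass of that hyperplane, and atoms with different projections have disjoint intervals. The endpoints are Borel functions of $\theta$, being countable weighted sums of indicators of hemispheres.

Optimal transport on the line matches mass that sits at the same height in the two stacks.

**Lemma 2.1.** *For discrete measures $\mu,\nu$ and every $\theta$,*

$$
\Lambda_\theta^{\mu,\nu}\big(\{(\theta\cdot x,\theta\cdot y)\}\big)=\big|I_\theta^\mu(x)\cap I_\theta^\nu(y)\big|.
$$

This is the classical monotone coupling (Santambrogio, 2015, Theorem 2.9). Appendix A.1 includes its short proof.

The *lifted plan* of Liu et al. (2024) shares this mass among the atoms of the two hyperplanes, in proportion to their weights:

$$
\gamma_\theta^{\mu,\nu}(x,y):=\frac{\mu(x)\,\nu(y)}{|I_\theta^\mu(x)|\,|I_\theta^\nu(y)|}\;\Lambda_\theta^{\mu,\nu}\big(\{(\theta\cdot x,\theta\cdot y)\}\big). \tag{1}
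$$

By Lemma 2.1, this is a Borel function of $\theta$.

### 2.3 The EST distance for discrete measures

**Definition 2.2** (EST plan and distance; Liu et al., 2024). For discrete measures $\mu,\nu$, set

$$
\bar\gamma^{\mu,\nu}(x,y):=\int\gamma_\theta^{\mu,\nu}(x,y)\,d\sigma(\theta),
\qquad
\mathcal D_p(\mu,\nu):=\Big(\sum_{x,y}\|x-y\|^p\,\bar\gamma^{\mu,\nu}(x,y)\Big)^{1/p}.
$$

We say that $\theta$ *separates* $\mu$ if distinct atoms of $\mu$ have distinct projections. Let $\mathcal P_\sigma$ be the set of discrete measures that are separated by $\sigma$-almost every $\theta$.

**Remark 2.3.** Suppose that

$$
\sigma\{\theta:\theta\cdot v=0\}=0\quad\text{for every }v\ne0, \tag{H}
$$

as holds for $\sigma=\mathcal U$ and for every $\sigma\ll\mathcal U$. Then every discrete measure lies in $\mathcal P_\sigma$, because its atoms have only countably many differences $v=x-x'$.

**Theorem 2.4.** *For every $\sigma$, the function $\mathcal D_p$ is a metric on $\mathcal P_\sigma$. In particular, under (H) it is a metric on all discrete measures, and hence on the finitely supported probability measures on $\mathbb R^d$.*

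*Proof.* Equip $\mathbb S^{d-1}\times(0,1]$ with $\mathbb P:=\sigma\otimes dt$, and let $\mu,\nu\in\mathcal P_\sigma$. For almost every $\theta$, the intervals $I_\theta^\mu(x)$ are disjoint and have lengths $\mu(x)$, so they partition $(0,1]$ up to a null set. Since their endpoints are Borel in $\theta$, the rule

$$
X_\mu(\theta,t):=x\quad\text{when }t\in I_\theta^\mu(x)
$$

defines, $\mathbb P$-almost everywhere, a random vector with law $\mu$. In particular $X_\mu\in L^p(\mathbb P;\mathbb R^d)$. The fraction in (1) equals $1$ for almost every $\theta$, so Lemma 2.1 gives

$$
\bar\gamma^{\mu,\nu}(x,y)=\int\big|I_\theta^\mu(x)\cap I_\theta^\nu(y)\big|\,d\sigma(\theta)=\mathbb P(X_\mu=x,\ X_\nu=y).
$$

Multiplying by $\|x-y\|^p$ and summing, we obtain

$$
\boxed{\ \mathcal D_p(\mu,\nu)=\|X_\mu-X_\nu\|_{L^p(\mathbb P;\mathbb R^d)}\ } \tag{2}
$$

The map $\mu\mapsto X_\mu$ is injective, because $\mu$ is the law of $X_\mu$. Thus $\mathcal D_p$ is the distance of a normed space pulled back by an injection, and so it is a metric. $\square$

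The domain in the theorem cannot be enlarged.

**Proposition 2.5.** *Let $\sigma$ be arbitrary.*

1. *A discrete measure $\mu$ satisfies $\mathcal D_p(\mu,\mu)=0$ if and only if $\mu\in\mathcal P_\sigma$. Consequently, $\mathcal D_p$ is a metric on the finitely supported measures if and only if (H) holds.*
2. *On all discrete measures, $\mathcal D_p$ is finite, symmetric, positive on pairs of distinct measures, and satisfies the triangle inequality.*

The proof is in Appendices A.2 and A.3. Theorem 2.4 does not depend on it.

**Remark 2.6** (Relation to the original statement). Liu et al. (2024) define $\mathcal D_p$ for $\sigma$ of full support and carry out their proof for $\sigma=\mathcal U$. Read for every $\sigma$ of full support, the statement is false (Section 3.1). By Proposition 2.5, Theorem 2.4 proves it for every $\sigma$ for which it is true, and otherwise the only axiom that fails is $\mathcal D_p(\mu,\mu)=0$. That lifting can produce a positive self-distance was already noted by Tanguy et al. (2025).

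**Remark 2.7** (What is simpler). Monotone coupling and Minkowski's inequality underlie this proof as they do the earlier ones. Compared with Liu et al., we need no equal-weight theorem, rational approximation or stability of plans. Compared with the three-marginal route, we need no conditional measures, no coupling built for each triple, and no triangle inequality for a fixed direction to be integrated afterwards. The separate arguments for the marginals of the lift and for the identity of indiscernibles also disappear. The three-marginal route keeps one advantage: it applies to non-discrete measures and to tied projections, where $\mathcal D_p$ need not be a metric.

## 3 Examples and Consequences

### 3.1 Two-point measures

Let $d\ge2$, and let $\mu_u=\frac12(\delta_u+\delta_{-u})$ for $u\ne0$. For $\sigma=\mathcal U$,

$$
X_{\mu_u}(\theta,t)=\operatorname{sgn}(t-\tfrac12)\,\operatorname{sgn}(\theta\cdot u)\,u\qquad\text{almost everywhere.}
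$$

If $u$ and $v$ make an angle $\alpha\in[0,\pi]$, the signs of $\theta\cdot u$ and $\theta\cdot v$ differ with probability $\alpha/\pi$. Hence (2) gives

$$
\mathcal D_p(\mu_u,\mu_v)^p=\Big(1-\frac\alpha\pi\Big)\|u-v\|^p+\frac\alpha\pi\,\|u+v\|^p.
$$

Now take $\sigma=\frac12\mathcal U+\frac12\delta_{e_1}$, which has full support, and $\mu=\mu_{e_2}$. The two atoms are tied in direction $e_1$, so $\gamma_{e_1}^{\mu,\mu}=\mu\otimes\mu$. This gives $\mathcal D_p(\mu,\mu)^p=2^{p-2}>0$.

### 3.2 Convergence

The embedding also yields the topological result of Liu et al. (2024, Appendix B), with no compactness assumption.

**Proposition 3.1.** *For $\mu_n,\mu\in\mathcal P_\sigma$, we have $\mathcal D_p(\mu_n,\mu)\to0$ if and only if $W_p(\mu_n,\mu)\to0$.*

The proof is in Appendix B. For measures on a common compact set, convergence in $W_p$ is equivalent to weak$^*$ convergence (Santambrogio, 2015, Theorem 5.10), which recovers their formulation.

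### 3.3 Hilbert space embedding

For $p=2$, identity (2) places $(\mathcal P_\sigma,\mathcal D_2)$ isometrically in a Hilbert space, with no reference point cloud to choose. This includes the empirical measure $\sigma=\frac1L\sum_{\ell=1}^L\delta_{\theta_\ell}$ used in computations, for which $\mathcal P_\sigma$ consists of the measures separated by every $\theta_\ell$. For a finitely supported $\mu$, the vector $X_\mu$ is then obtained from $L$ sorts and can be reused against every other measure.

## 4 Conclusions

Under (H), all EST plans are pairwise laws of one family of random vectors: draw a direction and a height, and let each measure return the atom at that height in its sorted stack. The metric property is therefore inherited from $L^p$. Ties in a set of directions of positive probability are the only obstruction.

## Appendix A. Proofs of Lemma 2.1 and Proposition 2.5

### A.1 The optimal plan on the line

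*Proof of Lemma 2.1.* This is the standard exchange argument. Let $\Lambda$ be any optimal plan between the two slices, and let $F,G$ be their distribution functions. The plan is purely atomic and has finite cost.

Suppose that $\Lambda$ charges both $(u,v')$ and $(u',v)$, with $u<u'$ and $v<v'$. Moving a small equal mass from these points to $(u,v)$ and $(u',v')$ preserves the marginals. The numbers $u-v$ and $u'-v'$ lie strictly between $u-v'$ and $u'-v$, and the two pairs have the same sum. By strict convexity of $|\cdot|^p$ the cost decreases, which is a contradiction.

Hence, for all $a,b$, one of the sets $\{u\le a,\ v>b\}$ and $\{u>a,\ v\le b\}$ is $\Lambda$-null. It follows that

$$
\Lambda\{u\le a,\ v\le b\}=\min\{F(a),G(b)\}=\big|(0,F(a)]\cap(0,G(b)]\big|.
$$

Taking the jump in $a$ at $\theta\cdot x$, and then the jump in $b$ at $\theta\cdot y$, gives the stated formula. It also shows that the optimal plan is unique. $\square$

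### A.2 Ties force a positive self-distance

*Proof of Proposition 2.5(1).* If $\mu\in\mathcal P_\sigma$, then $\mathcal D_p(\mu,\mu)=0$ by (2). Otherwise, by countability, there are atoms $x\ne x'$ for which $E=\{\theta:\theta\cdot x=\theta\cdot x'\}$ has positive $\sigma$-measure. For $\theta\in E$ the two atoms have the same interval $I$, so

$$
\gamma_\theta^{\mu,\mu}(x,x')=\frac{\mu(x)\mu(x')}{|I|}\ge\mu(x)\mu(x').
$$

Therefore $\mathcal D_p(\mu,\mu)^p\ge\sigma(E)\,\mu(x)\mu(x')\,\|x-x'\|^p>0$.

If (H) fails at $v$, this applies to $\mu=\frac12(\delta_0+\delta_v)$, and $\mathcal D_p$ is not a metric. If (H) holds, Theorem 2.4 applies. $\square$

### A.3 The axioms that survive ties

This part is the three-marginal idea that we attribute to Tanguy et al. (2025), written for discrete measures.

*Proof of Proposition 2.5(2).* Put

$$
k_\mu(x\mid\theta,t):=\frac{\mu(x)}{|I_\theta^\mu(x)|}\,\mathbf 1\{t\in I_\theta^\mu(x)\}.
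$$

For each $\theta$, the distinct intervals partition $(0,1]$ up to a null set, and the atoms sharing an interval $I$ have total mass $|I|$. So $k_\mu(\cdot\mid\theta,t)$ is a probability vector $\mathbb P$-almost everywhere. Integrating in $t$ and using (1) and Lemma 2.1, we find

$$
\int k_\mu(x\mid\cdot)\,d\mathbb P=\mu(x),
\qquad
\int k_\mu(x\mid\cdot)\,k_\nu(y\mid\cdot)\,d\mathbb P=\bar\gamma^{\mu,\nu}(x,y).
$$

Let $\mu^1,\mu^2,\mu^3$ be discrete measures, not necessarily distinct. Draw $(\theta,t)\sim\mathbb P$, and then draw conditionally independent points $Y_i\sim k_{\mu^i}(\cdot\mid\theta,t)$. Each $Y_i$ has law $\mu^i$, and

$$
\mathcal D_p(\mu^i,\mu^j)=\|Y_i-Y_j\|_{L^p}\qquad(i\ne j).
$$

Finiteness, symmetry and the triangle inequality follow. If this quantity is zero, then $Y_i=Y_j$ almost surely, so $\mu^i=\mu^j$. $\square$

## Appendix B. Equivalence with Wasserstein Convergence

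The estimate below uses the stability of measures concentrated on a graph. The same principle appears in the proof of Theorem 1.4 of Beiglböck et al. (2023).

*Proof of Proposition 3.1.* The pair $(X_{\mu_n},X_\mu)$ couples $\mu_n$ and $\mu$, so $W_p(\mu_n,\mu)\le\mathcal D_p(\mu_n,\mu)$ by (2).

Conversely, suppose that $w_n:=W_p(\mu_n,\mu)\to0$. Almost every $\theta$ separates $\mu$ and all the $\mu_n$. Fix such a $\theta$, and write $X=X_\mu(\theta,\cdot)$ and $X_n=X_{\mu_n}(\theta,\cdot)$. These have laws $\mu$ and $\mu_n$ under $dt$. Let $\|\cdot\|_p$ be the norm of $L^p(dt)$. By Lemma 2.1, and because projection is $1$-Lipschitz,

$$
\|\theta\cdot X_n-\theta\cdot X\|_p=W_p(\theta_\#\mu_n,\theta_\#\mu)\le w_n.
$$

The map $\theta\cdot x\mapsto x$ is well defined on the projected atoms of $\mu$. It belongs to $L^p(\theta_\#\mu;\mathbb R^d)$, in which Lipschitz functions are dense. Given $\varepsilon>0$, we can therefore choose a Lipschitz map $g:\mathbb R\to\mathbb R^d$, with constant $K$, such that

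$$
f(z):=z-g(\theta\cdot z)\quad\text{satisfies}\quad\|f\|_{L^p(\mu)}\le\varepsilon.
$$

Since $f$ is $(1+K)$-Lipschitz, Minkowski's inequality along an optimal plan between $\mu_n$ and $\mu$ gives $\|f\|_{L^p(\mu_n)}\le\varepsilon+(1+K)w_n$. Thus

$$
\begin{aligned}
\|X_n-X\|_p
&\le\|f(X_n)\|_p+\|g(\theta\cdot X_n)-g(\theta\cdot X)\|_p+\|f(X)\|_p\\
&\le2\varepsilon+(1+2K)w_n.
\end{aligned}
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\|X_n-X\|_p\to0$ for almost every $\theta$. Moreover,

$$
\|X_n-X\|_p\le\|X_n\|_p+\|X\|_p\le2W_p(\mu,\delta_0)+w_n,
$$

which is bounded uniformly in $n$ and $\theta$. Dominated convergence in (2) gives $\mathcal D_p(\mu_n,\mu)\to0$. $\square$
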